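# A GLOBALLY CONVERGENT SECANT METHOD WITH ADAPTIVE PRECISION, AND THE ASYMPTOTIC COST OF SOLVING REGULAR EQUATIONS FROM FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper gives a secant algorithm for the equation $g(z)=0$, $g:\mathbb R^n\to\mathbb R^n$, which never needs an exact value of $g$. We assume that the Jacobian is bounded and boundedly invertible on a level set of $\|g\|$ containing the initial guess, and uniformly Lipschitz near that set. Under stronger assumptions, and with exact values, Polak [13] obtained global convergence with two evaluations per iteration and R-order $\tau_n$, the positive root of $t^{n+1}=t^n+1$. He also pointed out the need to choose the precision of the evaluations adaptively. Our algorithm does so. It converges globally, and over $2n$ evaluations its R-order is at least $n+1>\tau_n^n$.

Our main results concern the total cost. Let a value of $g$ with error $2^{-p}$ cost $w(p)\ge1$, where $w$ is nondecreasing and $w(2p)\le\kappa w(p)$. We want a zero to within $2^{-P}$. Only evaluations are charged, and $P\to\infty$ with $n$ fixed. The lower bounds below are worst case bounds for all methods, deterministic or randomized, which use only values of $g$. In (a) and (b) they refer to a class of maps with bounded second derivatives.

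(a) The least possible cost is, up to factors depending only on $\kappa$,
$$\sum_{j=1}^n w(P/j)+n\sum_{1\le l\le\log_{n+1}P}w\big(P/(n+1)^l\big).$$
Our algorithm attains it for every such $w$, without knowing $w$.

(b) Suppose that $w$ is *quasilinear*, i.e., $w(tp)/w(p)\to t$ as $p\to\infty$ for each $t>0$, as is typical of fast multiple precision arithmetic. Then our algorithm costs at most $(2\log_2n+4+o(1))w(P)$, and every method costs at least $(2\log_2n-7)w(P)$.

(c) For $n=1$, quasilinear $w$ and sufficiently smooth $g$, the infimum of the attainable multiples of $w(P)$ is an explicitly defined number $\gamma^*\in[2.777,\,2.778]$.

The cost model is due to Brent [4], [5], who treated scalar equations. His best constant for quasilinear $w$ was $2.8085\ldots$, and he asked in Section 5 of [4] whether it can be lowered. We know of no earlier answer, and (c) gives a complete one.

For systems, (b) should be compared with the result of simply raising the precision of a classical method as it converges. The multiple of $w(P)$ is then $2(n+1)$ for the difference Newton method. It is at least $1/(\tau_n-1)\sim n/\ln n$ when the number of correct bits grows by the factor $\tau_n$ per iteration. For the chord method of order $k$ it is $(2n+2+3+\dots+k)/(k-1)>2\sqrt n$.

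The algorithm combines four known ideas. These are the method of local variations [1], used as a safeguard as in [13]; the reuse of a difference Jacobian, due to Shamanskii [14]; the directional differences of Jacobian-free methods [12]; and Kiełbasiński's binary cascade refinement for linear systems [11]. Related recursions occur in relaxed Hensel lifting [2], which needs a formula for $g$, and in the high precision Newton computations of De Leo [7]. The order $n+1$ is that of Shamanskii's method, and higher orders per exact evaluation are known; see [3], [8]. Our lower bounds use Gaussian averaging [15], perturbations vanishing at earlier evaluation points [6], and a halving argument similar to Hansel's [9].

## 2. The Secant Method.

Let $g$ be continuously differentiable, with Jacobian $G$. Norms are Euclidean, $B(z,1)$ is the closed unit ball about $z$, the $e_j$ are the coordinate vectors, $\log=\log_2$, and $m=n+1$. An *evaluation at $x$ with precision $p\ge0$* returns a vector within $2^{-p}$ of $g(x)$ and costs $w(p)$. Nothing else is assumed about its error. All other arithmetic is exact and free.

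**1. Assumptions:**

(i) There are $R,M,L>0$ such that $z_0\in\Omega=\{z\mid\|g(z)\|\le R\}$ and, for every $z\in\Omega$, we have $\|G(z)\|\le M$, $\|G(z)^{-1}\|\le M$, and $G$ is $L$-Lipschitz on $B(z,1)$.

(ii) $w:[0,\infty)\to[1,\infty)$ is nondecreasing and $w(2p)\le\kappa w(p)$ for all $p$.

Unless $z_0$ is already a zero, the hypotheses of [13] imply (i) with $R=\|g(z_0)\|$. We do not assume that $\Omega$ is compact, or that zeros exist or are finite in number. If $w$ is quasilinear, monotonicity makes the limit $w(tp)/w(p)\to t$ uniform for bounded $t\ge0$.

The algorithm has a current tolerance $\varepsilon$ and a current matrix $H$. We write $\tilde g(x,k)$ for the result of an evaluation at $x$ with error at most $\varepsilon^k$.

**2. Subprocedure** Search$(\omega,\varepsilon)$.

Step 0: Set $\delta=1$.

Step 1: Evaluate $g$, with error at most $\delta^2$, at $\omega$ and at the $2n$ points $\omega\pm\delta e_j$. Let $y$ be the value at $\omega$. If $\|y\|+\delta^2\le\varepsilon$, return $\omega$.

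Step 2: If one of the other values has norm at most $\|y\|-3\delta^2$, move $\omega$ to the corresponding point. Otherwise halve $\delta$. Go to Step 1.

**3. Subprocedure** Refine$(z,y,s,t)$, for integers $0\le s<t$.

Step 1: If $t=s+1$ or $t=2$, return $z-H^{-1}y$.

Step 2: Set $k=\lceil(s+t)/2\rceil$ and $z'=\text{Refine}(z,y,s,k)$.

Step 3: If $s=0$, set $y'=\tilde g(z',t)$. Otherwise set

**4.** $$\theta=\varepsilon^{2s-t},\qquad x=z+\frac{z'-z}{\theta},\qquad y'=(1-\theta)y+\theta\,\tilde g\big(x,2(t-s)\big).$$

Step 4: Return Refine$(z',y',k,t)$.

**5. Algorithm.**

Data: $z_0\in\mathbb R^n$, $\beta\in[1,m]$.

Step 0: Set $i=0$, $\omega=z_0$.

Step 1: Set $b_i=\beta m^i+i$, $\varepsilon=\varepsilon_i=2^{-b_i}$, $\bar z=z_i$, $y=\tilde g(\bar z,2)$.

Step 2: If $\|y\|>\varepsilon$, set $\omega=\text{Search}(\omega,\varepsilon)$, $\bar z=\omega$, $y=\tilde g(\bar z,2)$.

Step 3: Let $H$ have the columns $[\tilde g(\bar z+\varepsilon e_j,2)-y]/\varepsilon$, $j=1,\dots,n$.

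Step 4: Set $z_{i+1}=\text{Refine}(\bar z,y,0,m)$. If $H$ is singular, or as soon as Refine produces a point outside $B(\bar z,1)$, abandon this call and set $z_{i+1}=\bar z$.

Step 5: Set $i=i+1$ and go to Step 1.

The saving comes from (4). To find $g(z')$, we evaluate $g$ farther out on the line through $z$ and $z'$, and interpolate back along the secant. This multiplies the evaluation error by $\theta$. The precision required is therefore governed by the number of digits being added, $t-s$, instead of by $t$.

**6. Proposition:** Suppose that (1(i)) holds and $\omega\in\Omega$. Then Search$(\omega,\varepsilon)$ returns a point of $\Omega$ at which $\|g\|\le\varepsilon$. The number and precisions of its evaluations are bounded in terms of $n,R,M,L$ and a positive lower bound on $\varepsilon$.

*Proof:* A move lowers $\|g(\omega)\|$ by at least $\delta^2$. Hence $\omega$ stays in $\Omega$, and at most $R/\delta^2$ moves are made with a given $\delta$.

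Suppose that $\delta$ is about to be halved, and that $a=\|g(\omega)\|>0$. Then $\|g(\omega+\delta d)\|\ge a-5\delta^2$ for all $d=\pm e_j$. One such $d$ satisfies $\langle g(\omega),G(\omega)d\rangle\le-a/(M\sqrt n)$. For this $d$, the inequality $\sqrt{a^2+x}\le a+x/(2a)$ gives
$$\|g(\omega+\delta d)\|\le a-\frac{\delta}{M\sqrt n}+\frac{M^2\delta^2}{2a}+\frac{L\delta^2}{2}.$$
Comparing the two bounds and using $a\le R$, we get $a\le K\delta$, where $K=M\sqrt n\,[(5+L/2)R+M^2/2]$. Thus a halving with $(K+1)\delta\le\varepsilon$ is followed at once by a return. The test in Step 1 guarantees that $\|g(\omega)\|\le\varepsilon$ on return. ∎

**7. Lemma:** Suppose that (1(i)) holds. There are $K$ and $\bar\varepsilon>0$, depending only on $n,R,M,L$, such that if $\varepsilon_i\le\bar\varepsilon$, then the call in Step 4 of (5) is not abandoned, and
$$\|z_{i+1}-\bar z\|\le K\varepsilon_i,\qquad\|g(z_{i+1})\|\le K\varepsilon_i^m.$$

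*Proof:* After Step 2 we have $\|g(\bar z)\|\le2\varepsilon$. For small $\varepsilon$, therefore, $\bar z\in\Omega$, $H=G(\bar z)+O(\varepsilon)$ and $\|H^{-1}\|\le2M$.

First consider a call Refine$(z,y,s,t)$ with $1\le s<t\le2s$ and

**8.** $$z=\bar z+O(\varepsilon),\qquad g(z)=O(\varepsilon^s),\qquad y=g(z)+O(\varepsilon^t).$$

We show, by induction on $t-s$, that it produces only points $\bar z+O(\varepsilon)$, and that it returns a point $z+O(\varepsilon^s)$ at which $g=O(\varepsilon^t)$.

If $t=s+1$, then $v=-H^{-1}y=O(\varepsilon^s)$, and
$$g(z+v)=g(z)-y+\int_0^1[G(z+uv)-H]v\,du=O(\varepsilon^{s+1}).$$
If $t>s+1$, the induction hypothesis gives $z'-z=O(\varepsilon^s)$ and $g(z')=O(\varepsilon^k)$. In (4) we have $0<\theta\le1$, $x-z=O(\varepsilon^{t-s})$ and $z'=(1-\theta)z+\theta x$. Expansion about $z'$ yields
$$\|(1-\theta)g(z)+\theta g(x)-g(z')\|\le\tfrac L2\,\theta\|x-z\|^2=O(\varepsilon^t).$$
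The new evaluation contributes an error of at most $\theta\varepsilon^{2(t-s)}=\varepsilon^t$ to $y'$. So $(z',y',k,t)$ satisfies (8), and a second use of the induction hypothesis proves the claim.

Next, we show by induction on $t\ge2$ that Refine$(\bar z,y,0,t)$ produces only points $\bar z+O(\varepsilon)$ and returns one at which $g=O(\varepsilon^t)$. For $t=2$ this is the case $(s,t)=(1,2)$ above. For $t>2$ we have $2\le k<t\le2k$, and $(z',y',k,t)$ satisfies (8) by the induction hypothesis. The depth of the recursion is bounded in terms of $n$, so all constants depend only on $n,R,M,L$. ∎

**9. Theorem:** Suppose that (1(i)) holds. Then the sequence constructed by (5) converges to a zero $\hat z$ of $g$. There is an $i_0$, depending only on $n,R,M,L$, such that for all $i\ge i_0$ iteration $i$ does not call Search, uses $2n$ evaluations, and satisfies
$$\|z_i-\hat z\|\le2^{-\beta(n+1)^i}.$$

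*Proof:* We have $\varepsilon_i^m/\varepsilon_{i+1}=2^{1-ni}\to0$. Hence, for large $i$, Lemma (7) applies and $K\varepsilon_i^m+\varepsilon_{i+1}^2\le\varepsilon_{i+1}$, so that iteration $i+1$ does not call Search. From then on $\bar z=z_i$ and $\|z_{i+1}-z_i\|\le K\varepsilon_i$.

Since $\varepsilon_{i+1}\le\varepsilon_i/2$, the sequence has a limit $\hat z$, and $\|z_i-\hat z\|\le2K2^{-i}2^{-\beta m^i}$. Also $g(z_i)\to0$. Finally, by induction, Refine makes $t-s-1$ evaluations if $s\ge1$ and $t-2$ if $s=0$. An iteration thus uses $1+n+(m-2)=2n$ evaluations. ∎

To see that $n+1>\tau_n^n$, note that otherwise $\tau_n=1+\tau_n^{-n}\le1+1/(n+1)$. This gives $\tau_n^n\le3/2$ for $n=1$ and $\tau_n^n<3$ for $n\ge2$, a contradiction.

Given $P\ge1$, we put $I=\lfloor\log_mP\rfloor$, run (5) with $\beta=P/m^I$, and stop at $z_I$. Let

**10.** $$S_n(P)=\sum_{j=1}^nw(P/j)+n\sum_{l=1}^Iw(P/m^l).$$

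**11. Theorem:** Suppose that Assumptions (1) hold. For large $P$ we have $\|z_I-\hat z\|\le2^{-P}$, and the cost of computing $z_I$ is at most $3\kappa^4S_n(P)$. If $w$ is quasilinear, the cost is at most $(2\log n+4+o(1))w(P)$. The threshold for $P$ and the $o(1)$ depend only on $n,R,M,L,w$.

*Proof:* The error bound follows from (9). By (6) and (9), the total cost of Step 2 is bounded independently of $P$.

In iteration $i$, Step 3 makes $n$ evaluations with precision $2b_i$. Assign the evaluation in Step 1 to the call with $(s,t)=(0,2)$. Then each of the $n$ calls of length $d=t-s\ge2$ owns one evaluation. Its precision is $2db_i$ if $s>0$, and $db_i$ if $s=0$. At depth $r$ of the recursion there are at most $2^r$ calls. Their intervals $(s,t)$ are disjoint and have lengths at most $\lceil m/2^r\rceil$. In particular, $d\ge2$ implies $2^r<m$.

List these $n$ calls by increasing depth. The $j$th has $2^{r+1}>j$, so its precision is at most $4mb_i/2^r<8mb_i/j$. For $i=I-l$ we have $b_i\le2P/m^l$. Apart from Step 2, this iteration therefore costs at most
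$$\kappa^2n\,w(P/m^l)+\kappa^4\sum_{j=1}^nw\big(P/(jm^{l-1})\big).$$
The sum over $l=1,\dots,I$ is at most $(\kappa^2+\kappa^4)S_n(P)$. Since $S_n(P)\to\infty$, the first bound follows.

The lengths of the $n$ calls add up to at most $m\lceil\log m\rceil$. Those with $s=0$ have lengths $m,\lceil m/2\rceil,\dots,2$, whose sum is at least $2(m-1)=2n$, by induction on $m$. Including Step 3, the precisions in iteration $i$ thus add up to at most $Ub_i$, where $U=2m\lceil\log m\rceil$.

If $w$ is quasilinear, iteration $i$ costs at most $(U+o(1))w(b_i)$ as $i\to\infty$. Moreover, $w(b_{i+1})/w(b_i)\to m$ and $w(b_I)/w(P)\to1$, uniformly in $\beta$. The total cost is therefore at most $(U/n+o(1))w(P)$. Since $\lceil\log m\rceil\le\min\{n,1+\log n\}$, we have $U/n\le2\log n+4$. ∎

## 3. Lower Bounds.

For $\nu\ge2$, let $\mathcal G_n^\nu$ consist of the $C^\infty$ maps $g(z)=z+\phi(z)$ on $\mathbb R^n$ for which $\phi$ and its derivatives up to order $\nu$ are bounded in norm by $1/2$. Each has a unique zero $\hat z$, and $\|\hat z\|\le1/2$. Each satisfies the hypotheses of [13], and also (1(i)) with $z_0=0$, $R=L=1$, $M=2$.

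A *method* chooses points $x_j$ and precisions $p_j$ adaptively, by measurable and possibly random rules, and then outputs a point. It has *budget* $W$ if it never spends more than $W$. Let $W_n^\nu(P)$ be the infimum of the budgets of methods whose output is within $2^{-P}$ of $\hat z$ with probability at least $1/2$, for every $g\in\mathcal G_n^\nu$ and all admissible evaluation errors. Theorem (11) bounds $W_n^2(P)$ from above.

Put $Q=2^{\sqrt P}$ and $N=\lfloor Q^{1/(n+1)}\rfloor$. By (1(ii)), the lower bounds to be proved grow at most polynomially in $P$. We may therefore fix a method with the stated success probability and budget $W\le N$. By adding uncharged evaluations with precision $0$, we may assume that it makes exactly $N$ evaluations. Its output is denoted by $x_{N+1}$. Below, $P$ is large, and constants in $O(\cdot)$ depend neither on $P$ nor on the method.

Let $f$ be a $C^\infty$ vector function on $\mathbb R^n$ with at most $2^{O(P)}$ components $f_a$. We call $f$ a *test family* if it does not vanish on the unit ball and $\sum_a|\partial f_a(z)|=O(PQ^{-5})$, uniformly in $z$, for every partial derivative $\partial$ of order $0,\dots,\nu$. For a run of the method and $1\le k\le N+1$, define

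**12.** $$\sigma_k(z)=\max\Big\{\langle\lambda,f(z)\rangle\;\Big|\;\|\lambda\|^2+Q^2\sum_{j<k}4^{p_j}\langle\lambda,f(x_j)\rangle^2\le1\Big\}.$$

Put $A_0=0$ and $A_k=-\log\sigma_k(\hat z)$. Then $A_0\le A_1\le\dots\le A_{N+1}$. The next lemma allows us to regard $A_k$ as the number of bits of $\hat z$ known before evaluation $k$.

**13. Lemma:** For any test family and large $P$, there are a $g\in\mathcal G_n^\nu$ and a run of the method on $g$, with admissible errors, such that the following hold.

(i) For each $k\le N+1$ and each set of at most $n$ of the points $x_1,\dots,x_k$, some affine function $\ell$ with unit gradient vanishes on that set and satisfies $|\ell(\hat z)|\ge Q^{-3}2^{-A_k}$. In particular, $\|x_k-\hat z\|\ge Q^{-3}2^{-A_k}$.

(ii) $A_{N+1}\ge P-3\sqrt P$.

*Proof:* Let the matrix $\Xi$ and the vectors $\eta_j\in\mathbb R^n$ have independent standard normal entries. Put $g(z)=z+\Xi f(z)$, and answer the $j$th request with $g(x_j)+Q^{-1}2^{-p_j}\eta_j$. (On inadmissible data, we stop the method before it exceeds its budget.)

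Let $\mathcal F_k$ be generated by the method's random seed and the first $k-1$ answers. It determines $x_1,\dots,x_k$. By Bayes' formula, given $\mathcal F_k$, the rows of $\Xi$ are independent and normal with covariance
$$\Sigma_k=\Big(\mathrm{Id}+Q^2\sum_{j<k}4^{p_j}f(x_j)f(x_j)^T\Big)^{-1}.$$
Note that $\sigma_k(z)=\|\Sigma_k^{1/2}f(z)\|$, so $\sigma_k$ is $Q^{-4}$-Lipschitz.

Call a matrix $X$ *small* if its entries are at most $P$ in modulus. In that case $Xf$ and its derivatives up to order $\nu$ are bounded by $Q^{-4}$. Let $\Xi_k=\mathbb E[\Xi\mid\mathcal F_k]$. Let $r_k$ be the zero of $z+\Xi_kf(z)$ if $\Xi_k$ is small, and let $r_k=0$ otherwise. Then
$$(\Xi-\Xi_k)f(r_k)=\sigma_k(r_k)\zeta_k,$$
where $\zeta_k$ is standard normal given $\mathcal F_k$. For each $k$ and each set as in (i), choose by a fixed measurable rule an affine $\ell$ with unit gradient which vanishes on the set. There are $O(Q)$ such choices in all.

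With probability $1-o(1)$, all of the following hold.

- $\Xi$ and all the $\Xi_k$ are small. Indeed, by Jensen's inequality each entry $X$ satisfies $\mathbb Ee^{tX}\le e^{t^2/2}$, so $|X|>P$ has probability at most $2e^{-P^2/2}$. There are only $2^{O(P)}$ entries.
- All the $\eta_j$ and $\zeta_k$ have norm at most $Q$.
- $|\ell(r_k-\sigma_k(r_k)\zeta_k)|\ge Q^{-2}\sigma_k(r_k)$ for every chosen pair $k,\ell$. Each such inequality fails with conditional probability at most $Q^{-2}$, because the standard normal density is below $1/2$.

On this event write $\sigma=\sigma_k(r_k)$. We have $g(r_k)=\sigma\zeta_k$, and $\Xi f$ is $Q^{-4}$-Lipschitz. Consequently
$$\|r_k-\hat z\|\le2Q\sigma,\qquad\|\hat z-(r_k-\sigma\zeta_k)\|\le2Q^{-3}\sigma,\qquad\sigma_k(\hat z)\le2\sigma.$$
Hence $|\ell(\hat z)|\ge(Q^{-2}-2Q^{-3})\sigma\ge Q^{-3}\sigma_k(\hat z)$, which is (i).

Whenever $\Xi$ is small and all $\|\eta_j\|\le Q$, the data are admissible, and the method succeeds with conditional probability at least $1/2$. So some outcome satisfies both (i) and $\|x_{N+1}-\hat z\|\le2^{-P}$. These imply (ii). ∎

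Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]^n$ and to $0$ outside $[-2,2]^n$. For the rest of this section $\nu=2$, and $f$ has the components
$$Q^{-5}h^2\chi(\xi),\quad Q^{-5}h^2\chi(\xi)\xi_1,\ \dots,\ Q^{-5}h^2\chi(\xi)\xi_n,\qquad\xi=(z-c)/h.$$
Here $h=2^{-b}$ for integers $0\le b\le2P$, and $c\in h\mathbb Z^n\cap[-1,1]^n$. For each $h$, a point lies in $O(1)$ of the supports, so $f$ is a test family. We fix the run given by Lemma (13). Call evaluation $j$ *$q$-active* if $p_j>q$ and $2A_j+8\sqrt P>q$.

**14. Lemma:** Let $0\le q\le3P$ and $0\le i<k\le N+1$. Suppose that at most $n$ evaluations $j\le i$ are $q$-active, and that none with $i<j<k$ is. Then
$$A_k\le\max\{q,\;A_i+q/2\}+9\sqrt P.$$

*Proof:* If $i\ge1$, use (13(i)) to choose $\ell$ vanishing at the active points with $j\le i$. If $i=0$, let $\ell\equiv1$. In both cases $|\ell(\hat z)|\ge Q^{-3}2^{-A_i}$. Take $h=2^{-\lceil q/2\rceil}$ and a grid point $c$ with $\|\hat z-c\|_\infty\le h$, and put
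$$\psi(z)=Q^{-5}h^2\,\chi\Big(\frac{z-c}h\Big)\frac{\ell(z)}{\max\{h,|\ell(\hat z)|\}}.$$
Expanding $\ell$ about $c$ shows that $\psi=\langle\lambda,f\rangle$ with $\|\lambda\|=O(1)$, and that $|\psi|=O(Q^{-5}2^{-q})$ everywhere.

Let $j<k$. If $j$ is active, then $\psi(x_j)=0$. If $2A_j+8\sqrt P\le q$, then $\|x_j-\hat z\|\ge Qh$ by (13(i)), and again $\psi(x_j)=0$. In the remaining case $p_j\le q$, and $2^{p_j}\psi(x_j)=O(Q^{-5})$. Thus the quadratic form in (12) is $O(1)$ at $\lambda$, and $|\psi(\hat z)|=O(2^{-A_k})$. Since $|\psi(\hat z)|=Q^{-5}h\min\{h,|\ell(\hat z)|\}$, the lemma follows on taking logarithms. ∎

**15. Theorem:** Suppose that (1(ii)) holds. For each $n$ and all large $P$,
$$W_n^2(P)\ge\frac{S_n(P)}{5\kappa^2}.$$
If $w$ is quasilinear, then also $W_n^2(P)\ge(2\log n-7)\,w(P)$ for all large $P$.

*Proof:* Let $P^{2/3}\le\rho\le P$, and let $j_1<\dots<j_J$ be the evaluations with precision above $\rho$. Put $j_0=0$, $j_{J+1}=N+1$, $a_t=\min\{A_{j_t},P\}$, and $a_t=0$ for $t<0$. We claim that
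$$a_{t+1}\le a_t+a_{t-n}+2\rho,\qquad0\le t\le J.$$
This is trivial if $a_t=P$. Otherwise, take $q=\max\{\rho,2a_{t-n}+8\sqrt P\}$. Of the evaluations before $j_{t+1}$, only the $j_s$ with $t-n<s\le t$ can be $q$-active. Lemma (14) then gives the claim, since $17\sqrt P\le\rho$.

The nondecreasing numbers $u_t=1+a_t/(2\rho)$ thus satisfy $u_0=1$ and $u_{t+1}\le u_t+u_{t-n}$. Hence $u_{t+s}\le(s+1)u_t$ for $0\le s\le n$. It follows that $u_t\le t+1$ for $t\le n$, and $u_t\le m^l$ for $t\le nl$. On the other hand, $u_{J+1}>1+P/(4\rho)$ by (13(ii)).

Taking $\rho=P/(4j)$ with $j\le n$, we find that at least $j$ precisions exceed $P/(4j)$. Taking $\rho=P/(4m^l)$ with $l\le\lceil I/4\rceil$, we find that at least $nl$ precisions exceed $P/(4m^l)$. Therefore the first term of (10) is at most $\kappa^2W$. The summands of the second term are nonincreasing, so that term is at most $4\kappa^2W$. This proves the first bound.

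For the second, let $T$ be a set of $n$ evaluations of highest precision, and let $\rho$ now be the highest precision among the others. Put
$$P'=P-3\sqrt P,\qquad\bar p_j=\min\{p_j,P\}+18\sqrt P,\qquad\bar\rho=\min\{\rho,P\}+18\sqrt P.$$
Consider real numbers $0<s<t\le\min\{2s,P'\}$. We claim that if $2(t-s)>\bar\rho$, then some $j\in T$ has $s<A_j<t$ and $\bar p_j\ge2(t-s)$.

To see this, let $i$ be the last index with $A_i\le s$, and $k$ the first with $A_k\ge t$. Let $q$ be the largest of $\rho$ and the $p_j$ with $i<j<k$. If $q\le P$, Lemma (14) gives $t\le\max\{q,s+q/2\}+9\sqrt P$. Since $2(t-s)\le t\le P$, we have in every case
$$\min\{q,P\}+18\sqrt P\ge2(t-s).$$
So $q>\rho$, and $q=p_j$ for an index $j$ with the required properties.

Now define
$$V(s,t)=\sum_{j\in T,\ s<A_j<t}(\bar p_j-\bar\rho),\qquad\Phi(d)=\sum_{l\ge0}(2d-2^l\bar\rho)_+,$$
where $x_+=\max\{x,0\}$. The terms of $V$ are nonnegative. The function $\Phi$ is convex, and $\Phi(d)=(2d-\bar\rho)_++2\Phi(d/2)$. We show that $V(s,t)\ge\Phi(t-s)$, by induction on the number of terms in $V(s,t)$. If $2(t-s)\le\bar\rho$, then $\Phi(t-s)=0$. Otherwise, with $j$ as in the claim,
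$$V(s,t)\ge2(t-s)-\bar\rho+\Phi(A_j-s)+\Phi(t-A_j)\ge\Phi(t-s).$$

At least $\log(2d/\bar\rho)$ terms of $\Phi(d)$ are positive, and the amounts subtracted in them total less than $4d$. Hence $\Phi(d)\ge2d\log(d/\bar\rho)-2d$. Summing over the disjoint intervals $(2^{-l}P',2^{1-l}P')$, $l\ge1$, and writing $x=n\bar\rho/P'$, we obtain
$$\sum_{j\in T}\bar p_j\ge n\bar\rho+P'\Big(2\log\frac{P'}{\bar\rho}-6\Big)=P'(2\log n-6+x-2\log x).$$
The minimum of $x-2\log x$ exceeds $-0.2$. For quasilinear $w$ we have $W/w(P)\ge\sum_{j\in T}\bar p_j/P-o(1)$, and the second bound follows. ∎

## 4. The Scalar Case.

In this section $n=1$ and $w$ is quasilinear. We determine the best constant exactly when $g$ is smooth enough.

For $\gamma>2$, define sequences $v^j=(v^j_0,v^j_1,\dots)$, starting from $v^0=(\gamma,0,0,\dots)$. Given $v^{j-1}$, put $\mu_r=\min\{v_r^{j-1},1\}$ and

**16.** $$X_j=\sum_{r\ge0}(v_r^{j-1}-\mu_r),\qquad v_0^j=\max\{X_j,1\},\qquad v_{r+1}^j=\mu_{r+1}+v_r^{j-1}-\mu_r.$$

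Note that $\mu_0=1$ at every step, and $v_r^j=0$ for $r>j$. Call $\gamma$ *sufficient* if $X_j\ge1$ for all $j$. Let $\gamma^*$ be the infimum of the sufficient numbers. We write $Y_{-1}=0$, $Y_k=\gamma+X_1+\dots+X_k$, and $[x]=\min\{x_+,1\}$.

**17. Proposition:** Let $j\ge1$, and suppose that $X_1,\dots,X_{j-1}\ge1$. For $0\le k<j$ and $r=j-1-k$, the number $v_r^{j-1}$ is the length of $(Y_{k-1},Y_k]\cap(j-1,\infty)$, and $\Delta_r=\mu_r-\mu_{r+1}$ is the length of $(Y_{k-1},Y_k]\cap(j-1,j]$. Moreover,

**18.** $$Y_j=2Y_{j-1}-(2j-1)+\sum_{0\le k<j}[\,j-Y_k].$$

The number $2.778$ is sufficient, and $2.777$ is not.

*Proof:* The formula for $v^{j-1}$ is clear when $j=1$. Assume it for some $j$. The intervals $(Y_{k-1},Y_k]$ have length at least $1$, so $\mu_r=[Y_k-j+1]$. This gives the formula for $\Delta_r$. It also gives (18), since $\sum_rv_r^{j-1}=Y_{j-1}-(j-1)$ and $[x]+[1-x]=1$. If $X_j\ge1$, then $v_0^j=X_j$, $Y_{j-1}>j$ and $v_{r+1}^j=v_r^{j-1}-\Delta_r$. These yield the formula for $v^j$.

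For $\gamma=2.777$, (18) gives $Y_1,\dots,Y_{11}$ as

4.554, 6.108, 7.439, 8.878, 10.202, 11.404, 12.700, 13.961, 15.044, 16.088, 16.974.

Thus $X_{11}<1$. For $\gamma=2.778$, it gives $Y_1,\dots,Y_{15}$ as

4.556, 6.112, 7.446, 8.892, 10.228, 11.456, 12.800, 14.154, 15.416, 16.832, 18.436, 20.416, 23.032, 27.064, 33.974.

All these values are exact. In the second list every increment exceeds $1$, and $Y_{15}\ge2\cdot15+3$. By (18), once $Y_j\ge2j+3$, all later increments are at least $2$. ∎

**19. Lemma:** Let $\gamma$ be sufficient and $J\ge3$. There is a method which, for every $g\in C^{J+1}$ satisfying (1(i)) and all large $P$, finds a zero to within $2^{-P}$ at a cost of at most
$$\big(\gamma+(J+5)(2/3)^J+o(1)\big)w(P).$$
The statement holds uniformly on $\mathcal G_1^{J+1}$.

*Proof:* We first construct a schedule. Let $e(k)=\lceil Y_k\rceil$. This is increasing in $k$, and $e(k)\ge k+3$. Put $c_j=0$ for $j>J$, and
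$$c_k=2c_{k+1}-c_{e(k)},\qquad0\le k<J.$$
For any $c_J>0$, backward induction gives $c_k\ge\frac32c_{k+1}$, because $c_{e(k)}\le c_{k+3}\le\frac49c_{k+1}$. Choose $c_J$ so that $c_0=1$. Then $c_J\le(2/3)^J$. For $0\le k\le j\le J$, let $F_j(k)=c_k-\sum_{k<i\le j}c_i$, and for $j\ge1$ let
$$\varphi_j(k)=F_j(k)+(j-k)c_j,\qquad q_j=\max_{0\le k<j}\varphi_j(k).$$
Thus $q_j+\sum_{k<i<j}(c_i-c_j)\ge c_k$ for $k<j$. The recursion for $c_k$ gives

**20.** $$F_J(k)=c_J-\sum_{k\le i<J}c_{e(i)}\le c_J,\qquad\varphi_j(i+1)-\varphi_j(i)=c_{e(i)}-c_j\quad(i<j).$$

In particular, $q_J\le(J+1)c_J$.

We claim that $\sum_{j=1}^Jq_j\le\gamma$. Suppose that $\Delta_r>0$ at step $j$, and let $k=j-1-r$. By (17), $e(i)\le j$ for $i<k$, and $e(i)\ge j$ for $i\ge k$. By (20), $k$ maximizes $\varphi_j$, so $F_{j-1}(k)=q_j-rc_j$.

Put $Z_j=\sum_{k\le j}v_{j-k}^jF_j(k)$. Using $v_r^{j-1}=v_{r+1}^j+\Delta_r$, $F_{j-1}(k)=F_j(k)+c_j$ and $\sum_r\Delta_r=1$, we get
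$$Z_{j-1}=Z_j+q_j+c_j\Big(\sum_{r\ge0}v_{r+1}^j-X_j-\sum_{r\ge0}r\Delta_r\Big)=Z_j+q_j.$$
The bracket vanishes by (16), since $\sum_rr\Delta_r=\sum_{r\ge1}\mu_r$. Now $Z_0=\gamma$. Also $Z_J\ge0$, because $v_{J-k}^J>0$ implies $Y_k>J$, and then $F_J(k)=c_J$ by (20). This proves the claim.

The method is as follows. For $j\le J$ let $h_j=2^{-c_jP}/Q$, and for $1\le j\le J$ let $\epsilon_j=2^{-q_jP}/Q^2$. Put $h_{J+1}=h_J$ and $\epsilon_{J+1}=\epsilon_J$. Use Algorithm (5) to find $u_J$ within $h_J/Q$ of a zero $\hat z$. Evaluate $g$ at $x_{J+1}=u_J-h_J$ with error at most $\epsilon_{J+1}$, obtaining $y_{J+1}$. Then, for $k=J,\dots,1$, evaluate $g$ at $x_k=u_k+h_k$ with error at most $\epsilon_k$, obtaining $y_k$. Let $u_{k-1}$ be the value at $0$ of the polynomial interpolating the pairs $(y_j,x_j)$, $k\le j\le J+1$. The output is $u_0$.

We show by backward induction that $u_k-\hat z=O(h_k/Q)$. Suppose that this holds for the indices above $k$. Since $q_j\ge c_{j-1}$, we have
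$$y_j=\pm g'(\hat z)h_j(1+o(1)),\qquad j>k,$$
with the minus sign only for $j=J+1$. The nodes $y_j$ are therefore distinct, and their Lagrange weights at $0$ satisfy
$$\lambda_j=\prod_{i>k,\ i\ne j}\frac{y_i}{y_i-y_j}=O\Big(\prod_{k<i<j}\frac{h_i}{h_j}\Big).$$
The local inverse of $g$ is $C^{J+1}$, and $x_j=g^{-1}(y_j)+O(\epsilon_j)$. The interpolation error formula gives
$$u_k-\hat z=O\Big(\prod_{j>k}h_j+\sum_{j>k}|\lambda_j|\epsilon_j\Big)=O(2^{-c_kP}Q^{-2}).$$
Here the product, which has at least two factors, is estimated by (20), and the sum by the definition of $q_j$. This completes the induction, and so $|u_0-\hat z|\le2^{-P}$ for large $P$. The constants are uniform on $\mathcal G_1^{J+1}$.

By Theorem (11), finding $u_J$ costs at most $(4c_J+o(1))w(P)$. The other evaluations cost $(\sum_{j\le J}q_j+q_J+o(1))w(P)$. Adding these gives the stated bound. ∎

**21. Lemma:** If $\gamma>2$ is not sufficient, then $\liminf_{P\to\infty}W_1^\nu(P)/w(P)\ge\gamma$ for every $\nu\ge2$.

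*Proof:* By (16), $\sum_rv_r^j=\sum_rv_r^{j-1}+(X_j-1)_+$, and $X_j\le1$ implies $X_{j+1}\le X_j$. Hence the sums $\sum_rv_r^j$ are bounded by a number $\bar v$ depending only on $\gamma$.

Fix $\delta\in(0,1)$. We may assume that $W\le\gamma w(P)$. For large $P$, all precisions are then at most $2\gamma P$, and at most $d=\lceil2\gamma/\delta\rceil$ of them exceed $\delta P$. Apply Lemma (13) to the test family
$$f(z)=2^{-\delta P}Q^{-5}\chi(z)\,(1,z,\dots,z^d).$$
Call an evaluation *relevant* if its precision exceeds $\delta P$ and its point lies in $[-2,2]$. Relabel the relevant evaluations $1,\dots,J$, where $J\le d$, by increasing distance from $\hat z$. Put $t_j=x_j-\hat z$, which is nonzero by (13(i)), and $c_j=(-\log|t_j|)_+$. Then $c_1\ge\dots\ge c_J$ and $2^{-c_j}\le|t_j|\le3\cdot2^{-c_j}$.

On polynomials $\psi(t)=\sum_{r=0}^d\psi_rt^r$, define the norms
$$\|\psi\|_j^2=4^{\delta P}\sum_r\psi_r^2+\sum_{j<i\le J}4^{p_i}\psi(t_i)^2,\qquad0\le j\le J.$$
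Define $D_r^j$ by
$$2^{-D_r^j}=\max\{\psi_r\mid\|\psi\|_j\le1,\ \psi_0=\dots=\psi_{r-1}=0\}.$$
Equivalently, $2^{D_r^j}$ is the distance from $t^r$ to the span of $t^{r+1},\dots,t^d$ in the norm $\|\cdot\|_j$. Therefore $2\sum_rD_r^j$ is the logarithm of the Gram determinant of the monomials. Also $D_r^{j-1}\ge D_r^j$, and $D_r^J=\delta P$. We need three estimates:

**22.** $$P\le D_0^0+O(\sqrt P),\qquad c_j\le D_0^j+O(\sqrt P);$$

**23.** $$D_r^{j-1}\le D_{r+1}^j+c_j+2,\qquad r<d;$$

**24.** $$\sum_{r=0}^d(D_r^{j-1}-D_r^j)\le(p_j-c_j)_++O(\sqrt P).$$

For (22), suppose that every relevant evaluation made before time $k$ has a label above $j$. If $\|\psi\|_j\le1$, then $\chi(z)\psi(z-\hat z)$ is $O(2^{-\delta P})$ everywhere, and it equals $\langle\lambda,f(z)\rangle$ with $\|\lambda\|=O(Q^5)$. The quadratic form in (12) is then $O(Q^{10})$, so $A_k\le D_0^j+O(\sqrt P)$. Taking $j=0$ and $k=N+1$, and using (13(ii)), gives the first part. For the second, let $k$ be the earliest time at which one of the evaluations labelled $1,\dots,j$ was made. By (13(i)), $c_j\le A_k+3\sqrt P$.

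For (23), let $\psi$ be extremal for $D_{r+1}^j$, and put $\tilde\psi(t)=(1-t_j/t)\psi(t)$. This polynomial is divisible by $t^r$, vanishes at $t_j$, and has $|\tilde\psi_r|=|t_j|\psi_{r+1}$. Since $|t_j|\le3$ and $|t_j/t_i|\le3$ for $i>j$, we have $\|\tilde\psi\|_{j-1}\le4$. This proves (23).

For (24), the rank one determinant formula shows that the left side is $\frac12\log(1+4^{p_j}s^2)$, where $s=\max\{\psi(t_j)\mid\|\psi\|_j\le1\}$. By (22),
$$s\le2^{-D_0^j}+O(2^{-c_j})\le2^{-c_j+O(\sqrt P)},$$
and (24) follows.

Now go through $j=1,\dots,J$, carrying a weight sequence $v$, initially $v^0$. If $p_j<c_j$, put $v'=v$. Otherwise, obtain $v'$ from $v$ by one step of (16). In both cases we claim that
$$\sum_rv_rD_r^{j-1}\le\sum_rv'_rD_r^j+p_j+O(\sqrt P).$$
In the first case this follows from (24). In the second, split $v_r$ into $\mu_r$ and $v_r-\mu_r$, and let $X=\sum_r(v_r-\mu_r)$. Note that $v_r=0$ for $r\ge j$. Apply (24), whose terms are nonnegative, to the parts $\mu_r\le1$, and apply (23) to the other parts. Up to $O(\sqrt P)$, the left side is at most
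$$\sum_r\mu_rD_r^j+\sum_r(v_r-\mu_r)D_{r+1}^j+p_j+(X-1)c_j.$$
By (22), the last term is at most $(X-1)_+D_0^j+O(\sqrt P)$. This proves the claim, and we continue with $v'$ in place of $v$.

Adding these inequalities and using (22), we obtain
$$\gamma P\le\sum_{j=1}^Jp_j+\bar v\,\delta P+O(\sqrt P).$$
Since $w$ is quasilinear, $W/w(P)\ge\gamma-\bar v\delta-o(1)$. Finally, let $\delta\to0$. ∎

**25. Theorem:** Suppose that $w$ satisfies (1(ii)) and is quasilinear. Then $2.777\le\gamma^*\le2.778$, and
$$\liminf_{P\to\infty}\frac{W_1^\nu(P)}{w(P)}\ge\gamma^*\quad\text{for all }\nu\ge2,\qquad\lim_{\nu\to\infty}\limsup_{P\to\infty}\frac{W_1^\nu(P)}{w(P)}=\gamma^*.$$

*Proof:* The quantity $W_1^\nu$ is nonincreasing in $\nu$. By Lemma (19), the double limit is at most $\gamma^*$. By Lemma (21), each lower limit is at least every insufficient $\gamma>2$. Together with Proposition (17), this gives $2.777\le\gamma^*\le2.778$. All numbers in $(2,\gamma^*)$ are insufficient, and the remaining assertions follow. ∎

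For example, Lemma (19) with $\gamma=2.778$ and $J=17$ gives a method whose constant is below $2.801$, and hence below Brent's $2.8085\ldots$.

## 5. Applications.

For $w(p)=1+p^\alpha$ with $\alpha>0$, formula (10) gives

**26.** $$\lim_{P\to\infty}\frac{S_n(P)}{w(P)}=\sum_{j=1}^nj^{-\alpha}+\frac n{(n+1)^\alpha-1}.$$

By Theorems (11) and (15), the least asymptotic cost on $\mathcal G_n^2$, measured in full precision evaluations, is of order $n^{1-\alpha}$ for $\alpha<1$. It is of order $\log(n+1)$ for $\alpha=1$, and is bounded independently of $n$ for $\alpha>1$. The constants depend only on $\alpha$.

The last case arises in the boundary value problems which motivated [13]:

**27.** $$\dot x=h(x,t),\qquad g_0(x(t_0))=0,\qquad g_f(x(t_f))=0.$$

Let $x(t,z)$ be the solution with $x(t_0)=z$, and put $g(z)=(g_0(z),g_f(x(t_f,z)))$. Suppose that $g$ maps $\mathbb R^n$ into itself and satisfies (1(i)) with $\Omega$ bounded. Then the evaluation points of Algorithm (5) lie in a bounded set independent of $P$. For polynomial data, Taylor series integration on a fixed mesh, with degree proportional to $p$, delivers $p$ bits in $O(p^2)$ arithmetic operations; see [10].

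For any integrator costing $w(p)=c(1+p^2)$, $c\ge1$, on that set, Theorem (11) and (26) show that all the integrations together cost at most an absolute constant times $w(P)$, once $P$ is large. No variational equations are integrated. Our lower bounds do not apply to methods which exploit the differential equation itself.

## Conclusion

For regular equations, Algorithm (5) keeps the global convergence of the method in [13] while using only approximate function values. On the class $\mathcal G_n^2$, its asymptotic cost is optimal up to a factor independent of the dimension, for every cost function satisfying (1(ii)). For quasilinear costs, the leading term $2\log_2n$ is exact. For smooth scalar equations, finishing with inverse interpolation comes arbitrarily close to the optimal constant $\gamma^*$.

These results are asymptotic in $P$, with thresholds that depend on $n$, and we report no numerical experiments. Integrators of fixed order have exponential $w$, so Theorem (9) applies to them but our cost bounds do not. The exact constant for a given $n\ge2$ remains open, as does the amount by which further smoothness lowers it.

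## REFERENCES

[1] N. V. Banichuk, V. M. Petrov and F. L. Chernousko, The solution of variational and boundary value problems by the method of local variations, Zh. Vychisl. Mat. Mat. Fiz. 6, 947-961 (1966).

[2] J. Berthomieu and R. Lebreton, Relaxed p-adic Hensel lifting for algebraic systems, Proc. ISSAC 2012, 59-66.

[3] R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, SIAM J. Numer. Anal. 10, 327-344 (1973).

[4] R. P. Brent, Multiple-precision zero-finding methods and the complexity of elementary function evaluation, in Analytic Computational Complexity (J. F. Traub, ed.), Academic Press, New York, 1975, 151-176; arXiv:1004.3412.

[5] R. P. Brent, The complexity of multiple-precision arithmetic, in The Complexity of Computational Problem Solving, Univ. of Queensland Press, 1976, 126-165; arXiv:1004.3608.

[6] R. P. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20, 327-341 (1973).

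[7] R. De Leo, Rigorous computation of norm exponents of real and complex self-projective IFS, with applications to circle packings, continued fractions and the Levitt–Yoccoz gaskets, arXiv:2611.36932 (2026).

[8] W. B. Gragg and G. W. Stewart, A stable variant of the secant method for solving nonlinear equations, SIAM J. Numer. Anal. 13, 889-903 (1976).

[9] G. Hansel, Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables, C. R. Acad. Sci. Paris 258, 6037-6040 (1964).

[10] À. Jorba and M. Zou, A software package for the numerical integration of ODEs by means of high-order Taylor methods, Experiment. Math. 14, 99-117 (2005).

[11] A. Kiełbasiński, Iterative refinement for linear systems in variable-precision arithmetic, BIT 21, 97-103 (1981).

[12] D. A. Knoll and D. E. Keyes, Jacobian-free Newton–Krylov methods: a survey of approaches and applications, J. Comput. Phys. 193, 357-397 (2004).

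[13] E. Polak, A globally converging secant method, with applications to boundary value problems, Memorandum ERL-M374, Electronics Research Laboratory, University of California, Berkeley, 1972.

[14] V. E. Shamanskii, A modification of Newton's method, Ukrain. Mat. Zh. 19, 133-138 (1967).

[15] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, Information-Based Complexity, Academic Press, New York, 1988.
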